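# Uniqueness of hidden structures in a static loading experiment: Cauchy data meet Liouville's formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mowlavi and Kamrin state that one static experiment, observed on part of the surface of a body, determines its hidden voids or rigid inclusions whenever the governing equations are elliptic. Standard proofs of such results integrate by parts on the irregular region between two candidate geometries. We give a short proof that avoids this step. For voids, the region is invariant under a flow built from the stress, and conservation of its volume gives the required identity. For rigid inclusions, one test function suffices. We also show that ellipticity alone is insufficient, so an assumption implicit in the original argument must be stated. Any number of defects is allowed in two and three dimensions, with one exception for rigid inclusions in planar elasticity.

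---

Imaging from a single experiment is meaningful only if different geometries produce different data. In linear elasticity, this was proved for cavities by Ang, Trong and Yamamoto [2] and by Morassi and Rosset [3], and for one rigid inclusion in [4]. Mowlavi and Kamrin [1] assert it for all analytic elliptic equations, linear or nonlinear, and sketch a proof for one void or one rigid inclusion.

These arguments follow a scheme that goes back to Schiffer in obstacle scattering, and which we retain. The two solutions agree outside both sets of defects. Some part of one body is therefore unloaded, and hence unstressed, which contradicts unique continuation. The delicate step is the middle one. Even for smooth defects, the part in question can have cusps and infinitely many components, and it can contain enclosed pockets that continuation from the surface does not reach.

Here we carry out this step without integrating over the boundary of that part. For voids, we need only the flow of an ordinary differential equation and Liouville's formula for its Jacobian.

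## Results

### Problem formulation

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain with connected boundary, and let $\Gamma$ be a nonempty smooth open patch of $\partial\Omega$. The *defects* are the pairwise disjoint closures of finitely many $C^2$ domains compactly contained in $\Omega$. Their union is $D$, and the body $B=\Omega\setminus D$ is connected.

The displacement $u$ and the stress $S$ satisfy
$$\operatorname{div}S=0\quad\text{in }B,$$
with $u\in C^2$ and $S\in C^1$ up to $\partial D\cup\Gamma$. In heat conduction, $u$ is the temperature and $-S$ is the heat flux. Nothing is assumed on $\partial\Omega\setminus\Gamma$.

We call the constitutive law *elliptic* if it belongs to one of the following classes.

- **(a) Linear laws.** $S=\mathbb C\nabla u$, where $\mathbb C$ is constant and $\mathbb C(a\otimes b):(a\otimes b)>0$ for $a,b\ne0$.
- **(b) Nonlinear conduction.** $S=k(u)\nabla u$, where $k$ is positive and $C^1$ on an interval.
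- **(c) Analytic nonlinear laws.** $S=S(x,u,\nabla u)$ is analytic and $\partial S/\partial\nabla u$ satisfies the inequality in (a), either for all gradients or for all those with $\det F>0$, where $F=I+\nabla u$. We also admit the incompressible neo-Hookean law of [1], namely $S=\mu F-pF^{-T}$ with $\det F=1$ and $\mu>0$. In this class we take $\Gamma$ and $u|_\Gamma$ analytic, as the argument in [1] does.

The defects are either all voids or all rigid inclusions. On a *void* (or perfect insulator), $Sn=0$. On each *rigid inclusion* (or perfect conductor), $u$ equals an unknown rigid motion and the net force and torque vanish. Rigid motions are infinitesimal or finite according to the model. In heat conduction they are the constants, and the net flux vanishes.

A *part* of the body is a set $E=K\setminus D$, where $K\subset\Omega$ is compact and contains every defect that it meets. In a body with voids, we call $E$ *unloaded* if it is traction-free in the weak sense:
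$$\int_E S:\nabla v=0\qquad\text{for every }C^1\text{ field }v\text{ on }\mathbb R^d. \tag{1}$$
In a body with rigid inclusions, we call $E$ unloaded if $u$ equals a single rigid motion on $\partial K$. The argument in [1] uses the following property without listing it as a hypothesis:

> **(N)** The stress vanishes in the interior of every unloaded part.

Call a law *positive* if it is thermal, or small-strain with symmetric stress, and $S:\nabla u>0$ wherever $S\neq0$.

**Theorem.** *Consider two bodies with the same $\Omega$, the same elliptic law and the same type of defect. Assume that both satisfy* (N)*, which is automatic for a positive law. For rigid inclusions in planar elasticity, assume also that one of the bodies has at most one inclusion. If*
$$u_1=u_2\quad\text{and}\quad S_1n=S_2n\qquad\text{on }\Gamma,$$
*and $S_1\not\equiv0$ in $B_1$, then $D_1=D_2$.*

The last hypothesis holds whenever the traction on $\Gamma$ is not identically zero. The complete proof is in the Supplementary information below.

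### Prototypical examples

**Linear elasticity and heat conduction.** Linear elasticity with a positive definite stiffness, isotropic or not, is positive. So is every law in class (b). For these models the theorem needs neither (N) as a hypothesis nor analytic data.

**Failure of uniqueness without (N).** We use the classical eversion of a tube [5], in plane strain with the neo-Hookean law above. Send the point with polar coordinates $(R,\Theta)$, $0<R<1$, to
$$(\varrho,\theta)=\big(\sqrt{1-R^2},\,-\Theta\big).$$
This map is analytic and injective, and $\det F=1$. With $s=R^2/\varrho^2$, the principal Cauchy stresses are $\sigma_\varrho=\mu s-p$ and $\sigma_\theta=\mu/s-p$. For a radial pressure, equilibrium reads $\varrho\,d\sigma_\varrho/d\varrho=\sigma_\theta-\sigma_\varrho$. Since $\varrho\,ds/d\varrho=-2(1+s)$, it holds when $p$ is chosen so that
$$\sigma_\varrho=\tfrac{\mu}{2}\,(s-\ln s-c).$$
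For any constant $c>1$, this vanishes at exactly two radii $R_1<R_2$.

Fix $R_3\in(R_2,1)$. The bodies $\{R_1<R<R_3\}$ and $\{R_2<R<R_3\}$ have different traction-free voids. Yet they have the same displacement and the same nonzero traction on the whole outer circle. Thus the statement of [1], read with ellipticity as its only constitutive hypothesis, is false for a material used in that paper.

## Discussion

The shortest earlier argument for cavities that we know is the sketch of Aspri, Beretta and Rosset [6, Theorem 4.1]. It applies Green's formula to the region between the cavities in two pictured configurations. For arbitrary configurations, this requires an approximation argument or the Gauss–Green theorem for sets of finite perimeter, as used by Ramm in scattering [7]. The flow argument below replaces both this machinery and the case distinction, and it does not involve the constitutive law. It does use the $C^2$ regularity assumed in [1], whereas variational methods reach rougher defects [8]. A related use of volume preservation, through Poincaré recurrence, appears in the work of Chung, Hoskins and Schotland on inverse problems with interior data [9].

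For rigid inclusions, the idea of matching rigid motions where two boundaries meet comes from [4] and is also used in [1]. It needs care, because distinct motions can agree at a point in 2D or along a line in 3D. We exclude such hinges directly.

The continuation lemma uses standard techniques and dispenses with the Cauchy–Kowalevski theorem. We prove it directly for classes (a) and (b). Only class (c) requires Morrey's analyticity theorem, which [1] also uses.

One case asserted in [1] is not proved here: planar elasticity in which *both* bodies contain several rigid inclusions. Four overlapping inclusions, taken alternately from the two bodies, might then form a hinged ring. Neither our argument nor the sketch in [1] excludes this. Inclusions of finite contrast lie outside both proofs.

## Supplementary information: uniqueness of solutions

### Useful lemmas

**Lemma 1 (continuation).** *Let the law be elliptic, and let $G\subset\Omega$ be open and connected.*

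1. *If the stress of a solution in $G$ vanishes on a ball, it vanishes in $G$.*
2. *If $G$ contains all points of $\Omega$ near $\Gamma$, two solutions with the same $u$ and $Sn$ on $\Gamma$ have the same $u$ and $S$ in $G$.*

*Proof.* An analytic function on a connected open set is zero if all its derivatives vanish at one point, because such points form an open and closed set.

*Class (a).* Let $w$ be a weak solution and $\eta$ a cutoff function. Testing with $\eta^2w$ and using Plancherel's theorem gives Caccioppoli's inequality on concentric balls $U_\rho$:
$$\|\nabla w\|_{L^2(U_{\rho-h})}\le (C/h)\,\|w\|_{L^2(U_\rho)}.$$
Derivatives of mollified solutions are solutions. Applying the inequality $m$ times with $h=\rho/2m$ therefore gives
$$\|\nabla^m w\|_{L^2(U_{\rho/2})}\le(2Cm/\rho)^m\|w\|_{L^2(U_\rho)}.$$
By Sobolev's inequality $w$ is analytic, which proves 1. For 2, extend the difference of the two solutions by zero across $\Gamma$. The result is a weak solution that vanishes on a ball, and hence everywhere.

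*Class (b).* The Kirchhoff transform $w=\int^u k$ is harmonic, determines $u$, and satisfies $\nabla w=S$. So (a) applies.

*Class (c).* We use Morrey's theorem [10, §§6.7–6.8]: a classical solution of an analytic system that is elliptic in the sense of Agmon, Douglis and Nirenberg is analytic in the interior, and up to any analytic boundary patch on which it satisfies analytic complementing boundary conditions. Dirichlet conditions are complementing for strongly elliptic systems and for the Stokes-type linearization of the neo-Hookean equations. This proves 1 and reduces 2 to comparing derivatives on $\Gamma$.

On $\Gamma$ we have $\nabla u_1-\nabla u_2=a\otimes n$ for some $a$, and $(S_1-S_2):(a\otimes n)=0$. Integrating the ellipticity inequality along the segment between the two gradients gives $a=0$. Ellipticity also lets us solve the equation for $\partial_n^2u$. By induction, all derivatives agree on $\Gamma$.

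In the incompressible case, the nonzero vector $b=(\operatorname{cof}F)n$ depends only on tangential derivatives. The traction and the constraint give
$$\mu a-(p_1-p_2)\,b=0,\qquad a\cdot b=0,$$
so $a=0$ and $p_1=p_2$ on $\Gamma$. The differentiated equations give the same invertible system for the differences of $(\partial_n^{m+1}u,\partial_n^mp)$, successively for $m\ge1$. ∎

**Lemma 2.** *A positive law satisfies* (N).

*Proof.* It suffices to show that $\int_E S:\nabla u=0$ on an unloaded part $E=K\setminus D$. For voids, take $v$ in (1) to be a $C^1$ field equal to $u$ near $E$.

For rigid inclusions, extend $u$ into each inclusion by its rigid motion, and let $u=r$ on $\partial K$. Set $v=u-r$ on $K$ and $v=0$ elsewhere. This field is Lipschitz, compactly supported in $\Omega$, and rigid on each inclusion. Since $S:\nabla r=0$ and each inclusion is in equilibrium, the divergence theorem on $B$ gives
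$$\int_E S:\nabla u=\int_BS:\nabla v=\int_{\partial D}Sn\cdot v=0.\qquad∎$$

We also use an elementary topological fact [11]: *a connected open subset of $\mathbb R^d$ with connected complement has connected boundary.*

### Setup

Let $G$ be the component of $\Omega\setminus(D_1\cup D_2)$ that borders $\partial\Omega$, and put $H=\Omega\setminus G$. Then $H$ is compact, contains $D_1\cup D_2$, and satisfies
$$\partial H\subset\overline G\cap(\partial D_1\cup\partial D_2). \tag{2}$$
By Lemma 1, $u_1=u_2$ and $S_1=S_2$ in $G$. Since $S_1\not\equiv0$, the same lemma shows that neither stress vanishes on any ball of its body.

Suppose $D_1\ne D_2$. Each is the closure of its interior, so after relabeling there is a ball $U\subset D_2\setminus D_1$. We will find an unloaded part of $B_1$ that contains $U$. Then (N) gives $S_1=0$ on $U$, a contradiction.

### Proof of the theorem

#### Voids

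Take $E=H\setminus D_1$. Fix a $C^1$ field $v$ and set $V_j=S_j^Tv$. These fields are $C^1$ up to $\partial D_j$, agree in $G$, and satisfy
$$\operatorname{div}V_j=S_j:\nabla v\ \text{ in }B_j,\qquad V_j\cdot n=v\cdot S_jn=0\ \text{ on }\partial D_j.$$
Hence $\delta_j=\operatorname{dist}(\cdot,D_j)$ obeys $|V_j\cdot\nabla\delta_j|\le C\delta_j$ near $\partial D_j$. By Grönwall's inequality, no trajectory of $V_j$ in $B_j$ reaches $\partial D_j$ in finite time, forward or backward.

A trajectory of $V_1$ is also one of $V_2$ while it lies in $G$. By (2), it therefore cannot pass from $G$ to $H$. Reversing time, it cannot pass from $E$ to $G$. Since $H$ is compact, the flow $\Phi_t$ of $V_1$ exists on $E$ for all $t\in\mathbb R$, and $\Phi_t(E)=E$. Liouville's formula gives
$$|E|=|\Phi_t(E)|=\int_E\exp\Big(\int_0^t(\operatorname{div}V_1)(\Phi_\tau x)\,d\tau\Big)dx.$$
As $\operatorname{div}V_1$ is bounded on $E$, we may differentiate at $t=0$ to obtain
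$$\int_E S_1:\nabla v=0.$$
Thus $E$ is unloaded. ∎

#### Rigid inclusions

**There are no hinges.** Let $A\subset D_1$ and $A'\subset D_2$ be inclusions with motions $r$ and $r'$, and suppose $Z=\partial H\cap\partial A\cap\partial A'$ is nonempty. We claim that $r=r'$.

By continuity from $G$, we have $u_1=u_2$ and $\nabla u_1=\nabla u_2$ on $Z$. In particular $r=r'$ on $Z$, which settles the thermal case. In elasticity, suppose $r\neq r'$. Then $Z$ lies in a line if $d=3$ and is a single point if $d=2$.

At any $z\in Z$, the two boundaries cross transversally. Otherwise $r$ and $r'$ would have the same value and the same tangential derivatives at $z$, so they would agree on a hyperplane and be equal. In suitable local coordinates, the complement of $A\cup A'$ is therefore the quadrant $\{y_1>0,\ y_2>0\}$. This quadrant is connected and meets $G$, so it coincides with $G$ near $z$.

- If $d=3$, the edge of the quadrant lies in $Z$. Thus $Z$ is a compact subset of a line that contains an open arc through each of its points. This fails at an extreme point.
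- If $d=2$, we may assume by symmetry that $A$ is the only inclusion of its body. Let $\gamma$ be the closed curve of $\partial A'$ through $z$. The set $(\gamma\setminus\{z\})\cap\partial H$ is closed in $\gamma\setminus\{z\}$. It is also open, because its points lie outside $A$, so near each of them the outer side of $\gamma$ lies in $G$. But it contains exactly one of the two short arcs of $\gamma$ issuing from $z$. This contradicts the connectedness of $\gamma\setminus\{z\}$.

**The unloaded part.** Let $K$ be the component of $H$ that contains $U$. It contains every inclusion that it meets. The set $\mathbb R^d\setminus H$ is connected, and every component of $H$ meets its closure. Hence $\mathbb R^d\setminus K$ is connected, and so is $\partial K$ by [11].

By (2), $\partial K\subset\partial H$ is covered by the boundaries of finitely many inclusions of the two bodies. Any two of these that meet on $\partial K$ belong to different bodies, and so carry the same motion by the claim. Since $\partial K$ is connected, all those that meet it carry one motion $r$. Therefore $u_1=u_2=r$ on $\partial K$, and $K\setminus D_1$ is unloaded. ∎
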